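# The Cost of Publishing Skewed Microdata Table by Table

Claude

*Autonomous unpublished manuscript*

## Abstract

A table in which one sensitive value is too frequent has no *l*-diverse version. Xu, Wang, Fu and Wong proposed suppressing records so that the table becomes *l*-eligible and its dominant value stays hidden. Incremental publishing is one of their motivations, but their analysis covers a single table. We consider $t$ independent tables of $n$ records from one population, suppressed without memory or shared randomness. The adversary knows the algorithms and the population's frequencies, but not which value has which frequency.

Fix the number $m>l$ of sensitive values, and allow a small constant error in the privacy guarantee. For large $n$ and $t$, we show that the optimal worst-case suppression per table, in excess of the conservative Safe D-suppression of Xu et al., is $\Theta(\sqrt{n\min\{\ln t,n\}})$. Once $t$ passes a threshold exponential in $n$, no algorithm is essentially better than fixing groups of values in advance and lowering each group to its smallest count. Near Zipf's law with exponent 1, for large $m$ and $l\approx2\ln m$, the optimal suppression rate thus rises from almost 0 to almost 1. With a fixed number $M$ of memory states, the optimal long-run rate on almost all of these populations is $1/M+o(1)$.

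## 1 Introduction

A microdata table describes individuals by public attributes (QI) and a sensitive attribute (SA). The *l*-diversity principle [2] limits the chance of linking a person to a sensitive value to $1/l$. It can be met only if the table is *l-eligible*, meaning that no value has more than a $1/l$ share of the records [3].

Xu et al. [1] studied tables that fail this condition. Their *l-dichotomy problem* asks for a sub-table that is *l*-eligible (*P-Eligibility*) and gives no value a posterior probability above $1/l$ of having been the most frequent one (*S-Ambiguity*). They place the cost between two deterministic procedures. *Unsafe D-suppression* gives their lower bound. *Safe D-suppression*, which caps all counts at the $l$-th largest, gives their upper bound. Their randomized *R-suppression* is designed to come close to the lower bound.

### 1.1 Motivations

Skewed tables often come in series.

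- *Periodic releases.* The motivating examples of [1] are daily reports of drug reactions and SARS cases.
- *Separate publishers.* Several hospitals may each release a sample of one population, without communicating.
- *Repeated sampling.* The first experiment in [1] simulates incremental publishing by drawing 100 samples and treating each separately.

In each case the same value tends to dominate table after table, and the adversary sees all the releases.

### 1.2 Accumulated Eligibility Attacks

**Example 1** Let $l=2$, let three values have frequencies $(2/3,1/6,1/6)$, and let the tables be large. Safe D-suppression lowers the dominant count to the larger of the other two, so every release shows a tie at the top. The dominant value is always in the tie, while each other value misses it about half the time. After $t$ releases, only the dominant value has never left the top, except with probability about $2^{1-t}$. ■

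Even the conservative solution therefore fails. We ask how much the best possible algorithm must suppress.

### 1.3 Contributions

We use the model of Section 2: the tables are independent samples, and the adversary knows the frequencies up to relabelling. The first two results concern *memoryless* publishers, which treat each table separately with independent coins. These include every algorithm of [1], applied table by table.

- **A margin is necessary and sufficient** (Theorems 1 and 3). Fix $m>l$ and a privacy error $0<\delta\le1/8$, and let $n$ and $t$ be large. On some skewed population, most releases must lose $\Omega(\sqrt{n\min\{\ln t,n\}})$ more records than under Safe D-suppression. A deterministic algorithm matches this order. For repeated releases, the *lower* bound thus exceeds the *upper* bound of [1].
- **Fixed groups are eventually forced** (Theorems 2 and 4). For small privacy error and $t\ge e^{Cn}$, with $C$ independent of $n$, nearly every release is contained in the table obtained by flattening a fixed partition of the values. This determines the limiting optimal suppression rate exactly when $l$ divides $m$.
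- **Memory has a sharp value** (Theorem 5 and Corollary 2). Near Zipf's law, for large $m$ and $l\approx2\ln m$, a fixed number $M$ of states reduces the optimal long-run rate from $1-o(1)$ to $1/M+o(1)$. The lower bound holds for almost every such population.

The lower bounds do not use P-Eligibility. The constants depend on $m$ and are not optimized.

### 1.4 Related Work

The closest work is [1]. Adversaries who know the algorithm are also treated in [4][5], for a single eligible table.

Attacks that intersect several releases appear in [6][7], and Example 1 has the same flavour. Those attacks follow an individual who occurs in several tables, whereas ours need no overlap. Rameshwar and Tandon [8] show that a sample-independent grouping of QI values preserves approximate *l*-diversity when sampled tables are linked. For our different secret, we prove that a sample-independent grouping is also necessary.

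Summary statistic privacy [9] gives lower bounds for hiding a property of a distribution in one release. Statistic maximal leakage [10] has an additive upper bound under composition. The mechanisms in those works are not limited to deletion. Epasto et al. [11] prove memory lower bounds for user-level differential privacy. We know of no earlier lower bound for repeated *l*-dichotomy.

Our tools are classical, chiefly the Remez inequality in the form of [12]. Extending a bound by complex analysis is familiar from population recovery [13], and discarding a null set of algebraic coincidences is familiar from generic identifiability [14]. The link between finite automata and rational functions of an unknown probability is used in [15].

## 2 Problem Statement

The sensitive values are $1,\dots,m$, and $2\le l\le m$. As in [1], we analyse their counts. A *table* is a vector $x$ of nonnegative integers with sum $|x|=n$. A *release* is a vector $y$ of nonnegative integers with $y\le x$ coordinatewise.

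We take QI to be independent of SA, with a fixed distribution. An algorithm that reads QI is then a randomized algorithm on counts. Our own algorithms choose the retained records of each value at random.

A *population* is a point $q$ of the probability simplex $\Delta$. It is *skewed* if it has a unique largest entry and that entry exceeds $1/l$. The index of this entry is the *dominant value* $S_1(q)$. A permutation $\pi$ acts on vectors by $(\pi x)_{\pi(v)}=x_v$.

The tables $X_1,\dots,X_t$ are independent, each consisting of $n$ independent draws from the population. The releases are $Y=(Y_1,\dots,Y_t)$. A publisher is *memoryless* if $Y_j$ is drawn from a distribution $A_j(X_j)$ using fresh coins. The algorithms $A_j$ may differ, and may depend on $n$ and $t$.

**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $F_l(x)$ | The $l$-th largest count in $x$ |
| $D(x)$ | Safe D-suppression: $D(x)_v=\min\{x_v,F_l(x)\}$ |
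| $\mu$ | The uniform probability measure on $\Delta$ |
| $h(p)$ | The sum of the $l$ largest entries of $p$ |
| $\rho_k(p)$ | $m\,\mathbb E\min_{v\in I}p_v$, for a uniformly random $k$-set $I$ |

**Adversary Knowledge** The adversary sees all releases and knows the following.

- **K1**: The algorithms.
- **K2**: The table size $n$.
- **K3**: A skewed vector $p$ such that the population is $Q=\sigma p$, for an unknown, uniformly random permutation $\sigma$.

K1 and K2 are from [1]. K3 supplies the prior, which [1] leaves implicit. It describes someone who knows how skewed the data is but favours no value. A guarantee for all priors that treat the values symmetrically must cover K3.

**Definition 1 ($\delta$-Ambiguity)** A publisher is *$\delta$-ambiguous at $p$* if, with probability at least $1-\delta$,
$$\max_v\Pr(S_1(Q)=v\mid Y)\le 1/l+\delta .$$
It is *$\delta$-ambiguous* if this holds at every skewed $p$. Its *suppression rate* is $SR(p)=1-\frac1{nt}\sum_j\mathbb E|Y_j|$, where the expectation includes $\sigma$. ■

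The case $\delta=0$ is S-Ambiguity for the population's dominant value. If the two largest entries of $p$ differ by $\gamma$, Hoeffding's inequality shows that this value is the unique most frequent one in a given table, except with probability at most $me^{-n\gamma^2/2}$.

**Lemma 1**

(a) Suppose the publisher is $\delta$-ambiguous at $p$. For every event $W$ determined by $Y$ and every randomized guess $g(Y)$,
$$\Pr[W\text{ and }g=S_1(Q)]\le\Pr[W]/l+2\delta.$$

(b) Let $\delta>0$. Suppose a sequence $\tilde Y$ satisfies $\Pr[Y\ne\tilde Y]\le\delta^2$, and $\Pr(S_1(Q)=v\mid\tilde Y)\le1/l$ for all $v$. Then the publisher is $\delta$-ambiguous at $p$. ■

*Proof:* (a) Conditioning on $Y$ bounds the left side by $(1/l+\delta)\Pr[W]+\delta$.

(b) Let $W$ be the set of sequences that violate the inequality of Definition 1, and let $g$ pick a value of largest posterior. The function $\varphi(y,v)=\mathbf 1_W(y)\,(\mathbf 1[g(y)=v]-1/l)$ takes values in an interval of length 1. We have $\mathbb E\varphi(Y,S_1(Q))\ge\delta\Pr[Y\in W]$ and $\mathbb E\varphi(\tilde Y,S_1(Q))\le0$. These expectations differ by at most $\delta^2$, so $\Pr[Y\in W]\le\delta$. □

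## 3 Deterministic Suppression

We begin with the two memoryless algorithms that our lower bounds will match.

### 3.1 Margin Suppression

The attack of Example 1 works because sampling noise moves values in and out of the tie. A lower cap prevents this. *Margin suppression* publishes $y_v=\min\{x_v,\mathrm{cap}(x)\}$, where
$$\mathrm{cap}(x)=\max\{0,F_l(x)-k\},\qquad k=\Big\lceil\sqrt{2n\ln(tm^2/\delta^2)}\Big\rceil .$$

**Theorem 1 (Margin suppression)** For $0<\delta<1$, margin suppression is $\delta$-ambiguous and its releases are *l*-eligible. On every table it deletes at most $\min\{mk,n\}$ more records than Safe D-suppression. ■

*Proof:* At least $l$ values reach the cap, which gives eligibility. Each count is at most $k$ below that of $D(x)$, which gives the cost.

Fix $l$ indices that carry the largest entries of $p$, and let $B$ be their image under $\sigma$. Let $\tilde Y_j$ equal $\mathrm{cap}(X_j)$ on $B$ and agree with $Y_j$ elsewhere. Permuting the counts inside $B$ does not change $\tilde Y_j$. Hence, given $B$ and $\tilde Y$, the dominant value is uniform on $B$.

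Suppose a table satisfies $x_u-x_v\le k$ for all $u\notin B$ and $v\in B$. A set of $l$ most frequent values either equals $B$ or contains some $u\notin B$. In both cases $F_l(x)\le\min_{v\in B}x_v+k$. So all of $B$ reaches the cap, and the two releases agree.

Each difference $x_u-x_v$ is a sum of $n$ independent terms in $[-1,1]$ with nonpositive mean. Hoeffding's inequality gives $\Pr[Y\ne\tilde Y]\le tm^2e^{-k^2/(2n)}\le\delta^2$. Now apply Lemma 1(b). □

We will also need a bound on the cost of $D$ itself. On $X$ or any sub-table of it, $D$ deletes at most the sum of the $l$ largest counts of $X$. Since $\mathbb E\|X-nQ\|_1\le\sum_v\sqrt{np_v}\le\sqrt{mn}$, its expected cost, divided by $n$, is at most
$$h(p)+\sqrt{m/n}. \tag{1}$$

### 3.2 Group Suppression

Fix a partition $\mathcal G$ of the values before seeing any data. *Group suppression* publishes $\mathrm{flat}_{\mathcal G}(x)$, in which each count is replaced by the smallest count in its group.

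**Theorem 2 (Group suppression)** If every group has at least $l$ values, group suppression is $0$-ambiguous for every $t$, and its releases are *l*-eligible. ■

*Proof:* The largest published count is shared by at least $l$ values. Permutations inside groups do not change the release. The posterior is therefore constant on each group, and so is at most $1/l$. □

## 4 Optimality of Margin Suppression

### 4.1 The Likelihood Attack

For a sequence $w=(w_1,\dots,w_t)$ of signed measures on releases, define the norm
$$\|w\|=\Big(\sum_j\big(\tfrac12\|w_j\|_1\big)^2\Big)^{1/2}.$$
By Cauchy–Schwarz,
$$\frac1t\sum_j\tfrac12\|w_j\|_1\le\frac{\|w\|}{\sqrt t}. \tag{2}$$

Write $A(x)=(A_1(x),\dots,A_t(x))$ and $\Phi(q)=\mathbb E_qA(X)$. Thus $\Phi_j(q)$ is the law of $Y_j$ under population $q$. The *likelihood attack* selects a permutation $\tau$ for which $\tau p$ makes the releases most likely.

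**Lemma 2** For a memoryless publisher and true population $q$, the probability that $Y$ is at least as likely under $q'$ as under $q$ is at most $\exp(-\|\Phi(q)-\Phi(q')\|^2/2)$. ■

*Proof:* Let $b_j=\sum_y\sqrt{\Phi_j(q)(y)\,\Phi_j(q')(y)}$. Markov's inequality, applied to the square root of the likelihood ratio, bounds the probability by $\prod_jb_j$. By Cauchy–Schwarz, $d_j=\frac12\|\Phi_j(q)-\Phi_j(q')\|_1$ satisfies $d_j^2\le1-b_j^2$. Hence $b_j\le e^{-d_j^2/2}$. □

Privacy thus forces $\Phi(q)-\Phi(\pi q)$ to be small for some $\pi$ that moves the dominant value. This difference is a polynomial in $q$, and its smallness spreads to other populations.

**Fact 1 (Remez inequality [12])** Let $K\subset\mathbb R^s$ be a convex body, and let $E\subseteq K$ have positive volume. Every real polynomial $f$ of degree at most $d$ satisfies
$$\sup_K|f|\le\big(4s\,\mathrm{vol}(K)/\mathrm{vol}(E)\big)^d\,\sup_E|f|.$$ ■

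### 4.2 The Lower Bound

**Theorem 3 (Necessity of the margin)** Let $2\le l<m$ and $\Lambda=\min\{\ln t,n\}$. There are $c_1,c_2>0$, depending only on $m$, such that the following holds whenever $\Lambda\ge c_2$. For every $(1/8)$-ambiguous memoryless publisher there is a skewed population under which
$$\frac1t\sum_{j}\Pr\Big[\,|Y_j|\le|D(X_j)|-c_1\sqrt{n\Lambda}\,\Big]\ge0.9 .$$ ■

To see the idea, take one dominant value and let all the others be nearly tied. The publisher must disguise the dominant value as some value $z$. Because its behaviour is analytic in the population, it keeps doing so after the frequency of $z$ has fallen by order $\sqrt{\Lambda/n}$. The dominant count is dragged down with it.

Appendix A contains the proof. For fixed $m$ and $0<\delta\le1/8$, Theorem 1 matches the bound up to a constant factor.

## 5 Optimality of Group Suppression

When $t$ is exponentially large, a disguise used on a small set of populations spreads to every table. Disguises can then be composed, and the orbits of the resulting permutation group form a fixed partition. Put $\delta_0=1/(4l^2m)$.

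**Theorem 4 (Necessity of fixed groups)** Let $0\le\delta\le\delta_0$, $0<\varepsilon\le\delta_0$ and $t\ge(2\cdot m!/\varepsilon)^{11n}$. Suppose a memoryless publisher is $\delta$-ambiguous throughout a set of skewed populations of $\mu$-measure at least $\varepsilon$. Then there is a partition $\mathcal G$ into groups of size at least $l$ such that, for **every** table $x$,
$$\frac1t\sum_j\Pr_{y\sim A_j(x)}\big[\,y\not\le\mathrm{flat}_{\mathcal G}(x)\,\big]\le\varepsilon .$$ ■

Privacy is assumed only on a small set of populations. The conclusion covers all tables, including those that are already *l*-eligible.

**Lemma 3** Let $g$ map tables to a finite-dimensional real normed space, and let $f(q)=\mathbb E_qg(X)$. If $\|f\|\le\eta$ on a set $E\subseteq\Delta$ with $\mu(E)>0$, then $\|g(x)\|\le\eta\,(8em/\mu(E))^n$ for every table $x$. ■

*Proof:* Compose $f$ with linear functionals of norm 1 and apply Fact 1. This gives $\sup_\Delta\|f\|\le\eta\,(4m/\mu(E))^n$.

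Let $\mathbf e_v$ denote the unit vectors. Extend $f$ to the homogeneous polynomial
$$f(z)=\sum_{v_1,\dots,v_n}z_{v_1}\cdots z_{v_n}\;g(\mathbf e_{v_1}+\dots+\mathbf e_{v_n}).$$
For $x=\mathbf e_{v_1}+\dots+\mathbf e_{v_n}$, inclusion–exclusion gives the polarization identity
$$n!\,g(x)=\sum_{I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}f\Big(\sum_{i\in I}\mathbf e_{v_i}\Big).$$
By homogeneity, each term has norm at most $n^n\sup_\Delta\|f\|$. The lemma follows from $2^nn^n/n!\le(2e)^n$. □

*Proof of Theorem 4:* Define
$$N(\pi)=\max_x\|A(x)-A(\pi x)\|,\qquad \eta=\sqrt{2\ln(m!/\varepsilon)},\qquad \lambda=\eta\big(8em\,(m!)^2/\varepsilon\big)^n .$$
We have $N(\pi^{-1})=N(\pi)$ and $N(\pi\pi')\le N(\pi)+N(\pi')$. Let $\Pi$ be the permutation group generated by all $\pi$ with $N(\pi)\le\lambda$, and let $\mathcal G$ be the partition into its orbits.

*Step 1: releases lie below the flattened table.* Fix $x$ and a value $v$, and let $u$ have the smallest count in the orbit of $v$. A shortest path from $u$ to $v$ along generators gives a permutation $\pi$ with $\pi(u)=v$ and $N(\pi)\le m\lambda$.

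Since $(\pi x)_v=x_u$, the event $y_v>x_u$ has probability zero under each $A_j(\pi x)$. By (2), its average probability under $A_j(x)$ is at most $m\lambda/\sqrt t$. Summing over $v$ bounds the average in the theorem by $m^2\lambda/\sqrt t$. This is at most $\varepsilon$, because with $U=m!/\varepsilon$,
$$(m^2\lambda/\varepsilon)^2\le U^4\cdot U\cdot(22U^3)^{2n}\le(2U)^{11n}\le t .$$

*Step 2: the adversary finds the dominant orbit.* If $\pi\notin\Pi$, then $N(\pi)>\lambda$. Apply Lemma 3 to $g(x)=A(x)-A(\pi x)$, whose expectation is $\Phi(q)-\Phi(\pi q)$. It yields
$$\mu\{q:\|\Phi(q)-\Phi(\pi q)\|\le\eta\}<\varepsilon/(m!)^2 .$$
The union of these sets and all their relabellings has measure less than $\varepsilon$. So there is a skewed $p$ outside this union at which the publisher is $\delta$-ambiguous.

For this $p$, we have $\|\Phi(\sigma p)-\Phi(\tau p)\|>\eta$ whenever $\tau\sigma^{-1}\notin\Pi$. By Lemma 2, for each $\sigma$ the likelihood attack returns a $\tau$ with $\tau\sigma^{-1}\in\Pi$, except with probability at most $m!\,e^{-\eta^2/2}=\varepsilon$. When it does, $S_1(\tau p)$ lies in the same orbit as the dominant value.

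*Step 3: no orbit is small.* Let $\beta$ be the fraction of values in orbits of size less than $l$. Let $W$ be the event that the orbit of $S_1(\tau p)$ has size less than $l$, and let the adversary guess uniformly within that orbit.

The dominant value is uniform a priori. Hence $\Pr[W]\le\beta+\varepsilon$, and the probability of $W$ together with a correct guess is at least $\beta(1-\varepsilon)/(l-1)$. Lemma 1(a) gives
$$\frac{\beta}{l-1}-\varepsilon\le\frac\beta l+\varepsilon+2\delta .$$
Thus $\beta\le2l(l-1)(\varepsilon+\delta)<1/m$. Since $m\beta$ is an integer, $\beta=0$. □

**Corollary 1 (Optimal rate)**

(a) Under the hypotheses of Theorem 4, every skewed $p$ satisfies
$$SR(p)\ \ge\ 1-\frac mn\,\mathbb E\min_{v\in I}X_v-\varepsilon\ \ge\ 1-\rho_l(p)-\varepsilon,$$
where $X$ is a table drawn from $p$ and $I$ is an independent uniform $l$-set. If $l$ divides $m$, group suppression has rate exactly $1-\frac mn\mathbb E\min_{v\in I}X_v$.

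(b) Suppose one algorithm is used on every table, and is $\delta_0$-ambiguous for all $t$ on a fixed set of skewed populations of positive measure. Then its output is always at most $\mathrm{flat}_{\mathcal G}(x)$, for one partition $\mathcal G$ into groups of size at least $l$. ■

*Proof:* (a) Under the random relabelling, each group acts as a uniformly random set of its size. The expected minimum count over such a set does not increase with the size. This gives the first inequality, and the exact rate when all groups have size $l$. The second inequality is Jensen's.

(b) Let $\varepsilon\to0$ in Theorem 4. There are finitely many partitions, so one of them occurs for arbitrarily small $\varepsilon$. □

## 6 Suppression with Memory

An *$M$-state publisher* has a start state, used only for the first table, and $M$ other states. A fixed randomized rule maps the current state and table to a release and a next state. The states are hidden from the adversary. Let $SR_\infty(p)$ be the limit of the suppression rate as $t\to\infty$.

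**Theorem 5 (Value of memory)**

(a) Fix an $M$-state publisher and $0\le\delta<1/2$. For $\mu$-almost every skewed $p$, if the publisher is $\delta$-ambiguous at $p$ for all $t$, then
$$SR_\infty(p)\ge\frac{(1-\delta)^2}{M}-M\rho_2(p)-\sqrt{Mh(p)} .$$

(b) If $M\le m/l$, there is an $M$-state publisher with *l*-eligible releases and the following property. Let $p$ be skewed, let its two largest entries differ by $\gamma$, and suppose $me^{-n\gamma^2/2}\le\delta^2$. Then the publisher is $\delta$-ambiguous at $p$ for all $t$, and
$$SR_\infty(p)\le\frac1M+2h(p)+\sqrt{m/n}+\delta^2 .$$ ■

Appendix B contains the proof.

## 7 Zipf Distributions

Let $H_m=\sum_{i\le m}1/i$. The default synthetic setting of [1] is $p_i=1/(iH_m)$, with $m=20$ and $l=5$. On large tables, Safe D-suppression deletes a fraction close to $(H_5-1)/H_{20}\approx35.7\%$. In the same setting,
$$\rho_5(p)=\frac{20}{\binom{20}5H_{20}}\sum_{i=5}^{20}\frac1i\binom{i-1}4\approx0.326 .$$
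By Corollary 1, every $\delta_0$-ambiguous memoryless publisher has a rate above 67% once $t$ is large enough.

The contrast becomes complete as $m$ grows. Let $Z_m$ be the set of populations with $0.9\le iH_m\,p_i\le1.1$ for all $i$. This set has positive measure.

**Corollary 2 (Zipf populations)** Let $l=\lceil2H_m\rceil$ and $\delta=\delta_0$, and let $n$ be sufficiently large in terms of $m$. The following hold as $m\to\infty$.

1. If $t\le e^{n/m^3}$, margin suppression is $\delta$-ambiguous and has rate $o(1)$ on $Z_m$.
2. There is a constant $C$, depending only on $m$, such that for $t\ge e^{Cn}$ every memoryless publisher that is $\delta$-ambiguous on $Z_m$ has rate $1-o(1)$ throughout $Z_m$.
3. Fix $M$, and consider $M$-state publishers that are $\delta$-ambiguous on $Z_m$ for all $t$. Each has long-run rate at least $1/M-o(1)$ almost everywhere on $Z_m$. One has long-run rate at most $1/M+o(1)$ throughout $Z_m$. ■

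*Proof:* Every $p\in Z_m$ is skewed, with $\gamma\ge0.35/H_m$. Moreover,
$$h(p)\le\frac{1.1H_l}{H_m}\to0,\qquad \rho_l(p)\le\rho_2(p)\le\frac{m}{\binom m2}\sum_i\frac{1.1(i-1)}{iH_m}\le\frac{2.2}{H_m}\to0 .$$
In part 1, $mk/n\le2/\sqrt m$ for large $n$, so Theorem 1 and (1) apply. Part 2 is Corollary 1(a) with $\varepsilon=\min\{\delta_0,\mu(Z_m)\}$. Part 3 is Theorem 5. □

## 8 Conclusions

When samples of one population are treated separately, hiding the dominant value from an adversary with knowledge K1–K3 costs more than Safe D-suppression in the worst case. For fixed $m$ we found the order of the excess. We also showed that fixed groups are eventually the only option, and measured how much a finite memory recovers near Zipf's law.

Three questions remain open. Our constants grow factorially with $m$, and their true order is unknown. The lower bounds use K3, and do not cover an adversary restricted to a single continuous prior on frequencies. They also do not cover publishers who share an unbounded secret random string.

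## Appendix A: Proof of Theorem 3

We first need a version of Fact 1 in which a growth bound replaces the degree.

**Lemma 4** Let $f$ be a real polynomial with $|f(\theta)|\le e^{L|\theta|^2}$ for all complex $\theta$. Let $\Gamma\ge4$ and $w>0$, and suppose $|f|\le\eta$ on a subset of $[-w,w]$ of measure at least $8w/\Gamma$. Then every positive integer $d\ge36L\Gamma^2w^2$ satisfies
$$\sup_{[-w,w]}|f|\le\Gamma^d\eta+2^{1-d}.$$ ■

*Proof:* On the circle of radius $6\Gamma w$ we have $|f|\le e^d$. By Cauchy's estimate, the $i$-th Taylor coefficient is at most $e^d(6\Gamma w)^{-i}$ in absolute value. On $[-w,w]$, the Taylor polynomial $f_d$ of degree $d$ therefore satisfies
$$|f-f_d|\le e^d\sum_{i>d}(6\Gamma)^{-i}\le(2\Gamma)^{-d}.$$
Fact 1 gives $|f_d|\le\Gamma^d(\eta+(2\Gamma)^{-d})$ on $[-w,w]$. Adding the two bounds proves the lemma. □

*Proof of Theorem 3:* Set
$$b=\frac1{3(m-1)},\qquad \Gamma=16m^2(m!)^2,\qquad \eta_0=\sqrt{2\ln(8\cdot m!)},\qquad r=c_1\sqrt{\Lambda/n},\qquad w=4mr .$$
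Choose $c_1>0$ so that
$$4mc_1\le\frac b4\qquad\text{and}\qquad \frac{36\,\Gamma^2(4mc_1)^2}{b}\le\frac1{8\ln\Gamma}. \tag{3}$$
Since $\Lambda\le n$, we have $w\le b/4$. If all entries of a population other than $q_a$ are within $b/4$ of $b$, then $q_a\ge7/12$. Such a population is skewed, with dominant value $a$.

*Step 1: a disguise exists.* Let $p$ be skewed. By Lemma 1(a), no guess succeeds with probability above $1/l+1/4\le3/4$. Hence there are $\sigma,\tau$ with
$$S_1(\sigma p)\ne S_1(\tau p)\qquad\text{and}\qquad\|\Phi(\sigma p)-\Phi(\tau p)\|\le\eta_0 .$$
Otherwise, by Lemma 2, the likelihood attack would succeed with probability at least $1-m!\,e^{-\eta_0^2/2}=7/8$.

*Step 2: one disguise is used on many populations.* Let $K_a$ be the cube of populations with $|q_v-b|\le r$ for all $v\ne a$. For $\pi(a)\ne a$, let
$$E_{a,\pi}=\{q\in K_a:\|\Phi(q)-\Phi(\pi q)\|\le\eta_0\}.$$
By Step 1, the relabellings of these sets cover $K_1$. There are at most $m(m!)^2$ relabelled sets. So some $E_{a,\pi}$ occupies at least a fraction $1/(m(m!)^2)$ of $K_a$. Fix this $a$ and $\pi$, and put $z=\pi^{-1}(a)\ne a$.

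By Fubini's theorem there is a line
$$q(\theta)=q(0)+\theta(\mathbf e_a-\mathbf e_z),\qquad q(0)\in K_a,\quad q(0)_z=b,$$
for which $E=\{\theta\in[-r,r]:q(\theta)\in E_{a,\pi}\}$ has measure at least $2r/(m(m!)^2)=8w/\Gamma$. The hard population is $q^*=q(w)$. It is skewed, and $(\pi q^*)_a=q^*_z=b-w$.

*Step 3: the disguise persists at $q^*$.* Let $T$ be the set of releases with $y_a>n(b-w+r)$, and let
$$f(\theta)=\frac1t\sum_j\big[\Phi_j(q(\theta))(T)-\Phi_j(\pi q(\theta))(T)\big].$$
By (2), $|f|\le\eta_0/\sqrt t$ on $E$.

We can write $f(\theta)=\mathbb E_{q(\theta)}g(X)$ with $|g|\le1$. Thus $f$ is a polynomial, and $|f(\theta)|\le(\sum_v|q(\theta)_v|)^n$ for complex $\theta$. By Cauchy–Schwarz,
$$\Big(\sum_v|q(\theta)_v|\Big)^2\le\sum_v\frac{|q(\theta)_v|^2}{q(0)_v}=1+|\theta|^2\Big(\frac1{q(0)_a}+\frac1b\Big)\le1+\frac{2|\theta|^2}b .$$
So the growth condition of Lemma 4 holds with $L=n/b$.

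Take $d=\lfloor\Lambda/(4\ln\Gamma)\rfloor$. For $\Lambda\ge4\ln\Gamma$ we have $d\ge\Lambda/(8\ln\Gamma)$, and (3) gives $d\ge36L\Gamma^2w^2$. Since $t\ge e^\Lambda$, Lemma 4 yields
$$|f(w)|\le\eta_0e^{-\Lambda/4}+2^{1-d}.$$

Under $\pi q^*$, the count of $a$ in a table has mean $n(b-w)$, and the release cannot exceed the table. Hoeffding's inequality gives $\Phi_j(\pi q^*)(T)\le e^{-2nr^2}=e^{-2c_1^2\Lambda}$. Therefore
$$\frac1t\sum_j\Phi_j(q^*)(T)\le\eta_0e^{-\Lambda/4}+2^{1-d}+e^{-2c_1^2\Lambda}. \tag{4}$$

*Step 4: comparison with Safe D-suppression.* Except with probability at most $2me^{-2c_1^2\Lambda}$, a table $x$ drawn from $q^*$ has all counts within $nr$ of their means. In that case:

- $x_a$ is the largest count, and every other count is at most $n(b+2r)$;
- the $m-1\ge l$ counts other than $x_z$ are at least $n(b-2r)$, so $F_l(x)\ge n(b-2r)$.

It follows that
$$|D(x)|\ge n(b-2r)+\sum_{v\ne a}x_v-4(m-1)nr .$$
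A release $y\notin T$ has $|y|\le n(b-w+r)+\sum_{v\ne a}x_v$. Subtracting,
$$|D(x)|-|y|\ge nr\,\big(4m-3-4(m-1)\big)=nr=c_1\sqrt{n\Lambda}.$$
The average probability that this fails is at most the right side of (4) plus $2me^{-2c_1^2\Lambda}$. That is below $0.1$ once $\Lambda$ exceeds a constant $c_2$ depending only on $m$. □

## Appendix B: Proof of Theorem 5

*Proof of (a):* We may restrict attention to populations with all entries positive. The states form a Markov chain whose transition probabilities are polynomials in $q$. Every table has positive probability, so the possible transitions do not depend on $q$. Neither do the closed communicating classes, of which there are at most $M$.

The stationary distribution of a class $\mathcal C$ is the unique solution of a linear system with polynomial coefficients, and so is rational in $q$. Let $\psi^{\mathcal C}(q)$ be the stationary mean release divided by $n$. It is also rational in $q$, and
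$$\psi^{\mathcal C}(q)_v\le q_v. \tag{5}$$
Let $\mathcal C^*$ be the class that the chain enters. By the ergodic theorem for finite chains, $\frac1{nt}\sum_jY_j$ converges almost surely to $\psi^{\mathcal C^*}(Q)$. Hence
$$1-SR_\infty(p)=\mathbb E\sum_v\psi^{\mathcal C^*}(Q)_v .$$

Call $(\mathcal C',\pi)$ a *disguise* of $\mathcal C$ if $\psi^{\mathcal C'}(\pi q)=\psi^{\mathcal C}(q)$ identically in $q$. Call $v$ *exposed* in $\mathcal C$ if every disguise has $\pi(v)=v$, and let $O_{\mathcal C}$ be the set of exposed values.

A nonzero rational function vanishes only on a null set. So for almost every $p$, an equality $\psi^{\mathcal C'}(\tau p)=\psi^{\mathcal C}(\sigma p)$ holds only if $(\mathcal C',\tau\sigma^{-1})$ is a disguise of $\mathcal C$. Fix such a $p$.

*Step 1: the dominant value is rarely exposed.* If $S_1(Q)\in O_{\mathcal C^*}$, every explanation of the limiting average has the same dominant value. By martingale convergence, its posterior tends to 1 almost surely on this event. Since $1/l+\delta<1$, ambiguity for all $t$ gives $\Pr[S_1(Q)\in O_{\mathcal C^*}]\le\delta$.

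Let $\omega_{\mathcal C}=\Pr[\mathcal C^*=\mathcal C\text{ and }S_1(Q)\notin O_{\mathcal C}]$, so that $\sum_{\mathcal C}\omega_{\mathcal C}\ge1-\delta$. Since $S_1(Q)$ is uniform, $\omega_{\mathcal C}\le1-|O_{\mathcal C}|/m$. Therefore
$$\mathbb E\Big[1-\frac{|O_{\mathcal C^*}|}m\Big]\ge\sum_{\mathcal C}\omega_{\mathcal C}^2\ge\frac{(1-\delta)^2}M. \tag{6}$$

*Step 2: exposed values.* For a fixed set $O$, the sum $\sum_{v\in O}Q_v$ samples entries of $p$ without replacement. It has mean $|O|/m$ and variance at most $\sum_vp_v^2\le h(p)$. Over the at most $M$ sets $O_{\mathcal C}$, the largest deviation from the mean therefore has expectation at most $\sqrt{Mh(p)}$. By (5) and (6), exposed values contribute at most
$$1-\frac{(1-\delta)^2}M+\sqrt{Mh(p)}$$
to $1-SR_\infty(p)$.

*Step 3: other values.* If $v\notin O_{\mathcal C}$, some disguise has $u=\pi^{-1}(v)\ne v$. Applying (5) to both classes gives $\psi^{\mathcal C}(q)_v\le\min\{q_u,q_v\}$ for all $q$. Also $\mathbb E\min\{Q_u,Q_v\}=\rho_2(p)/m$. Summing over all values and classes bounds this contribution by $M\rho_2(p)$. Adding the two contributions proves (a). □

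*Proof of (b):* Split the values in advance into $M$ parts of size $\lfloor m/M\rfloor$ or $\lceil m/M\rceil$. Each part has at least $l$ values. Publish nothing from the first table, and store the part containing its most frequent value, breaking ties arbitrarily. From every later table, delete all records whose value is in the stored part, and apply $D$ to the rest. Each release is *l*-eligible.

Let $\tilde Y$ be the releases obtained if the stored part is the part $P$ containing $S_1(Q)$. Then $\Pr[Y\ne\tilde Y]\le me^{-n\gamma^2/2}\le\delta^2$. Given $P$, the law of $\tilde Y$ depends only on the entries of $Q$ outside $P$. Given these, the dominant value is uniform on $P$. Lemma 1(b) now gives $\delta$-ambiguity for every $t$.

The expected mass of $P$ is at most
$$h(p)+\frac{\lceil m/M\rceil-1}{m-1}\le h(p)+\frac1M .$$
Applying $D$ adds at most (1) to the rate, and storing the wrong part adds at most $\delta^2$. □
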